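# Nearest-Neighbors Medians Near a Mode: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a univariate density with convex support, Peña, Viladomat and Zamar proved that the α-nearest-neighbors median has exactly one fixpoint near a mode, and that this fixpoint attracts an explicit interval. Their hypothesis is that the density is strictly monotone over a stretch of probability at least α on each side of the mode. We give a short, self-contained proof with the same hypothesis and the same intervals. It uses only the fact that the length of an interval of probability α/2 first decreases and then increases as the interval slides across the mode. The argument also covers strictly unimodal densities for every 0 < α < 1. An example shows that the bound on α in the local result cannot be relaxed in general.

**Keywords:** cluster analysis; local median; fixpoint; quantile function; unimodality

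## 1. INTRODUCTION

Given a distribution with several modes, one way to define clusters is to move each point repeatedly toward a region of higher density and to group the points that share a limit. Mean-shift methods [1,2] do this with local means, whereas CLUES [3] and ATTRACTORS [4] use medians of nearest neighbors. There is also a nearest-neighbors median method for binary data [5], and a convergence result for sample medians over balls of fixed radius [6].

The population theory for ATTRACTORS is due to Peña, Viladomat and Zamar [4]. Their main result, Theorem 4 together with Corollary 3, says that in dimension one a sufficiently wide mode has exactly one fixpoint nearby, and that this fixpoint attracts the surrounding points. Their proof, the only earlier one we know, has three separate parts. Existence comes from comparing the lengths of the intervals of probability α/2 on either side of a point. Uniqueness is first proved for unimodal densities and then adapted to the local setting: two fixpoints are assumed, their positions, radii and density values are compared, and a chain of integral estimates gives a contradiction. Convergence rests on a further theorem, proved through the monotonicity of the local median.

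In this paper we obtain all three conclusions from one observation. On the quantile scale, the two lengths compared in the existence proof of ref. 4 are translates $L(u)$ and $L(u-\alpha/2)$ of a single function. This function decreases and then increases, so the two translates cross exactly once. The crossing is the fixpoint, and the sign of their difference gives the direction of the iteration. No pair of fixpoints is compared and no integral is estimated.

The ingredients are classical. The description of unimodality by a convex-concave distribution function goes back to Khinchin (see ref. 7), and Zobel and Munk [8] treat its quantile form in general. The length of an interval of fixed probability is the quantity minimized for shortest confidence intervals [9, Section 9.3] and for the shorth [10]. Its valley shape is a counterpart of the fact that convolution with a uniform density preserves unimodality [11]. The final passage to the limit of a monotone sequence is standard, and is used in ref. 4 as well. Our contribution is the reduction of the theorem to this valley shape. The proofs do not rely on any result of the cited works.

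Section 2 writes the local median in terms of quantiles, and Section 3 states the results. Section 4 shows that the bound on α is sharp, and Section 5 concludes. The Appendix contains the proofs.

## 2. LOCAL MEDIANS AND QUANTILES

Let $f$ be a density on $\mathbb R$ with convex support $S$, so that its distribution function $F$ is continuous, and strictly increasing on $S$. Write $Q=F^{-1}$, with $Q(0)=\inf S$ and $Q(1)=\sup S$. Then $Q$ is a continuous, strictly increasing map from $[0,1]$ to $[-\infty,\infty]$. Only $Q(0)$ and $Q(1)$ can be infinite, and at such endpoints continuity is understood in the extended real line. Throughout,

$$0<\alpha<1,\qquad h=\alpha/2 .$$

**DEFINITION 1:** The local median $g_\alpha(x)$ is the median of the distribution conditioned on an interval with center $x$ and probability $\alpha$. A fixpoint is a solution of $g_\alpha(x)=x$.

Any two such intervals are nested and have equal probability, so they give the same median.

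It is convenient to index the intervals by their medians rather than by their centers. For $h\le u\le 1-h$, the interval from $Q(u-h)$ to $Q(u+h)$ has probability $\alpha$, median $Q(u)$ and center

$$c(u)=\frac{Q(u-h)+Q(u+h)}{2}.$$

Therefore

$$g_\alpha(c(u))=Q(u),\qquad h<u<1-h. \tag{1}$$

The function $c$ is continuous and strictly increasing, so $g_\alpha=Q\circ c^{-1}$ is continuous on $(c(h),c(1-h))$.

The median cuts this interval into two pieces of lengths $L(u-h)$ and $L(u)$, where

$$L(u)=Q(u+h)-Q(u).$$

The difference between these lengths is twice the displacement from the median to the center:

$$D(u):=L(u)-L(u-h)=2\,[\,c(u)-Q(u)\,]. \tag{2}$$

By Eqs. (1) and (2), what we need to know is the sign of $D$.

## 3. THEORETICAL RESULTS

The next definition spells out Definition 3 of ref. 4. The density need not be continuous or bounded.

**DEFINITION 2:** Let $y_m=F(x_m)$, and let $\delta_1,\delta_2>0$ be such that $a=y_m-\delta_1\ge0$ and $b=y_m+\delta_2\le1$. We call $x_m$ a $(\delta_1,\delta_2)$-mode if $f$ is strictly increasing on $(Q(a),x_m)$ and strictly decreasing on $(x_m,Q(b))$.

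Theorem 1 is the main result. It comprises Theorem 4 and Corollary 3 of ref. 4.

**THEOREM 1:** Suppose that $f$ has convex support and a $(\delta_1,\delta_2)$-mode $x_m$, and that $0<\alpha\le\min(\delta_1,\delta_2)$. Then $g_\alpha$ has exactly one fixpoint $x^*$ in

$$I=\left[F^{-1}(y_m-\delta_1+\alpha/2),\;F^{-1}(y_m+\delta_2-\alpha/2)\right],$$

and

$$F^{-1}(y_m-\alpha/2)<x^*<F^{-1}(y_m+\alpha/2).$$

For every $x_0\in I$, the iterates $x_{k+1}=g_\alpha(x_k)$ converge monotonically to $x^*$.

The proof also locates the fixpoint more precisely.

**COROLLARY 1:** Under the hypotheses of Theorem 1, there is a unique shortest closed subinterval of $[Q(a),Q(b)]$ with probability $\alpha/2$. It contains $x_m$, and its interior contains $x^*$.

If the density is strictly unimodal on its whole support, every $\alpha\in(0,1)$ is allowed. The next statement contains Theorem 3 and Corollaries 1 and 2 of ref. 4. It is not needed for Theorem 1.

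**THEOREM 2:** Suppose that $f$ has convex support $S$ and that, for some $x_m\in S$, it is strictly increasing on $(\inf S,x_m)$ and strictly decreasing on $(x_m,\sup S)$. One of these intervals may be empty. For every $0<\alpha<1$, the function $g_\alpha$ has exactly one fixpoint $x^*$, and the iterates converge to it from every $x_0\in\mathbb R$. Moreover, $|F(x^*)-F(x_m)|\le\alpha/2$, and $x^*\to x_m$ as $\alpha\to0$.

## 4. THE CHOICE OF α

The condition $\alpha\le\min(\delta_1,\delta_2)$ is used in ref. 4 to select the proportion of neighbors. A normal mixture given there shows that larger values can work for particular densities. As a general guarantee, however, the condition is sharp: a mode can be missed as soon as one of its sides has probability less than $\alpha$.

**THEOREM 3:** Let $0<\delta_2<\alpha\le\delta_1\le1-\alpha$. There is a density with convex support and a $(\delta_1,\delta_2)$-mode for which $g_\alpha$ has no fixpoint in $I$ and none in $\left(F^{-1}(y_m-\alpha/2),F^{-1}(y_m+\alpha/2)\right)$.

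## 5. CONCLUSIONS

For a univariate density with convex support, the behavior of local medians near a $(\delta_1,\delta_2)$-mode with $\alpha\le\min(\delta_1,\delta_2)$ follows from two facts.

1. The local median sends $c(u)$ to $Q(u)$, and its direction is determined by the sign of $L(u)-L(u-h)$.

2. The length $L$ decreases and then increases, so this sign changes exactly once.

Both facts depend on the order of the real line, and we make no claim about higher dimensions or finite samples.

## APPENDIX

### PROOF OF THEOREM 1

**Proof:** *Step 1: $L$ decreases and then increases.* By Definition 2, $F$ is strictly convex on $(Q(a),x_m]$ and strictly concave on $[x_m,Q(b))$. Hence $Q$ is strictly concave on $(a,y_m]$ and strictly convex on $[y_m,b)$. The continuous function $L(u)=Q(u+h)-Q(u)$ is therefore

- strictly decreasing on $[a,y_m-h]$, as an increment of a strictly concave function;
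- strictly convex on $[y_m-h,y_m]$, as a strictly convex function minus a concave one;
- strictly increasing on $[y_m,b-h]$, as an increment of a strictly convex function.

Let $t$ minimize $L$ on $[y_m-h,y_m]$. Then

$$L\text{ is strictly decreasing on }[a,t]\text{ and strictly increasing on }[t,b-h]. \tag{A.1}$$

*Step 2: $D$ changes sign once.* Consider $D(u)=L(u)-L(u-h)$ on $J=[a+h,b-h]$. Since $2h\le\min(\delta_1,\delta_2)$,

$$[t,t+h]\subset[y_m-h,y_m+h]\subset J .$$

By (A.1), $D$ is negative for $u\le t$ and positive for $u\ge t+h$. In between it is strictly increasing, because $L(u)$ increases while $L(u-h)$ decreases. By continuity, there is $u^*\in(t,t+h)$ such that

$$\operatorname{sign}D(u)=\operatorname{sign}(u-u^*),\qquad u\in J. \tag{A.2}$$

*Step 3: the iteration.* Put $x^*=Q(u^*)$, so that $Q(y_m-h)<x^*<Q(y_m+h)$. By Eqs. (2) and (A.2), $c(a+h)<Q(a+h)$ and $c(b-h)>Q(b-h)$. Thus every $x\in I$ equals $c(u)$ for some $u$ in the interior of $J$, and then $g_\alpha(x)=Q(u)$ by Eq. (1). Using Eqs. (2) and (A.2) again,

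$$
\begin{aligned}
x<g_\alpha(x)<x^*&\qquad\text{if }u<u^*,\\
x=g_\alpha(x)=x^*&\qquad\text{if }u=u^*,\\
x>g_\alpha(x)>x^*&\qquad\text{if }u>u^*.
\end{aligned}
$$

Hence $x^*=c(u^*)$ is a fixpoint, it is the only one in $I$, and the iterates from any $x_0\in I$ are monotone and stay between $x_0$ and $x^*$. Since $g_\alpha=Q\circ c^{-1}$ is continuous on $I$, their limit is a fixpoint in $I$, and so equals $x^*$. ■

### PROOF OF COROLLARY 1

**Proof:** The subintervals in question are $[Q(u),Q(u+h)]$ with $a\le u\le b-h$, and their lengths are $L(u)$. By (A.1), the unique shortest one corresponds to $u=t$. The remaining claims follow from $t\le y_m\le t+h$ and $t<u^*<t+h$. ■

### PROOF OF THEOREM 2

**Proof:** The only new feature is that the interval of neighbors may extend beyond the support.

Apply Step 1 with $a=0$, $b=1$ and $y_m=F(x_m)$, intersecting its three intervals with $[0,1-h]$. The middle one remains nonempty, and a minimizer $t$ of $L$ on it satisfies (A.1). As in Step 2, on $[h,1-h]$ the function $D$ is negative for $u\le t$, positive for $u\ge t+h$, and strictly increasing on the nonempty set $[t,t+h]\cap[h,1-h]$. This set therefore contains a point $u^*$, possibly $h$ or $1-h$, such that

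$$D<0\ \text{ on }[h,u^*),\qquad D>0\ \text{ on }(u^*,1-h]. \tag{A.3}$$

Put $x^*=Q(u^*)$. We show that (A.3) alone makes $x^*$ the unique fixpoint and the limit of every sequence of iterates.

If a real number $x$ satisfies $x\le c(h)$, the interval with center $x$ and right endpoint $Q(\alpha)$ has left endpoint at most $Q(0)$. It has probability $\alpha$, so $g_\alpha(x)=Q(h)$. Likewise, $g_\alpha(x)=Q(1-h)$ if $x\ge c(1-h)$. Together with Eq. (1), this shows that $g_\alpha$ is continuous on $\mathbb R$. It also shows that, for every $x$, we have $g_\alpha(x)=Q(u)$ for some $u\in[h,1-h]$ with

$$x\le c(u)\ \text{ if }u<1-h,\qquad x\ge c(u)\ \text{ if }u>h .$$

If $u<u^*$, Eqs. (2) and (A.3) give $x\le c(u)<Q(u)<x^*$. If $u>u^*$, they give the reverse inequalities. So for every $x$, either $g_\alpha(x)=x^*$ or $g_\alpha(x)$ lies strictly between $x$ and $x^*$. It follows that $x^*$ is a fixpoint, that there is no other, and that every sequence of iterates is monotone and bounded. By continuity, its limit is $x^*$.

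Finally, both $u^*$ and $y_m$ belong to $[t,t+h]$, so $|F(x^*)-F(x_m)|\le h$. The continuity of $Q$ then gives $x^*\to Q(y_m)=x_m$ as $\alpha\to0$. ■

### PROOF OF THEOREM 3

**Proof:** Put $y_m=\delta_1$ and $b=\delta_1+\delta_2<1$, and choose $0<\varepsilon<(1-\delta_2/\alpha)^2$. Let $Q$ be the continuously differentiable function on $[0,1]$ with $Q(0)=0$, $Q'(0)=2$ and

$$Q''=\varepsilon\ \text{ on }(y_m,b),\qquad Q''=-1\ \text{ on }(0,y_m)\cup(b,1).$$

Since $Q'\ge1$, it is the quantile function of a density with support $[0,Q(1)]$, given by $f(Q(u))=1/Q'(u)$. The signs of $Q''$ show that $Q(y_m)$ is a $(\delta_1,\delta_2)$-mode.

For $h\le u\le1-h$,

$$D(u)=Q(u+h)-2Q(u)+Q(u-h)=\int_{-h}^{h}(h-|s|)\,Q''(u+s)\,ds .$$

The weight $h-|s|$ has total mass $h^2$. An interval of length $\delta_2$ receives the most mass when it is centered at zero, so at least $(h-\delta_2/2)^2$ lies outside any such interval. Consequently,

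$$D(u)\le\varepsilon h^2-(h-\delta_2/2)^2<0 .$$

Thus (A.3) holds with $u^*=1-h$. As shown in the proof of Theorem 2, the only fixpoint is then $Q(1-h)$. It lies in neither of the stated intervals, because $1-h>b-h$ and $1-h\ge y_m+h$. ■
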